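\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{main}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Linear bounds on the number of switchings\\ in the control of finite ensembles of points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study control-linear systems with $s\ge2$ inputs on a compact connected manifold $M$ without boundary, of dimension $n\ge2$. A single open loop control acts on an ensemble of $N$ distinct points. Agrachev and Sarychev proved that a generic system can steer any such ensemble to any other one. We determine the order of the number of switchings that this requires.

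If $M$ is not the two-sphere and $2\le\ell<\infty$, then for a residual set of $C^\ell$ systems piecewise constant controls with at most $CN$ switchings suffice. The constant $C$ depends on the system alone, however close the points are to each other. The order $N$ is optimal. Under the same restriction on $M$, systems with this property are dense in the $C^\infty$ topology, and they are residual in it if $n=2$ or if $M$ carries no $s$ pointwise independent vector fields. The two-sphere is a true exception: for an open set of two-input systems on it, no uniform bound exists for four points.
\end{abstract}

\section{Introduction and problem setting}

Throughout the paper $M$ is a compact connected smooth manifold without boundary, of dimension $n\ge2$, with a Riemannian distance $d$. Smooth means $C^\infty$. An \emph{ensemble of $N$ points} is an element of the connected manifold
\[
M^{(N)}=\{(x_1,\dots,x_N)\in M^N:\ x_i\ne x_j\text{ for }i\ne j\}.
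\]
A tuple $f=(f_1,\dots,f_s)$, $s\ge2$, of vector fields of class at least $C^2$ defines the system
\begin{equation}\label{sys}
\dot x=f^{u(t)}(x),\qquad f^u=\sum_{j=1}^s u_jf_j,\quad u\in\R^s .
\end{equation}
Its flows act on ensembles componentwise.

\begin{defn}
A \emph{word of length $k$} is a diffeomorphism
\[
e^{f^{u^k}}\circ\dots\circ e^{f^{u^1}},\qquad u^1,\dots,u^k\in\R^s .
\]
The set of these words is denoted by $W_k$.
\end{defn}

For any $T>0$, the elements of $W_k$ are the time-$T$ maps of \eqref{sys} under piecewise constant controls with at most $k-1$ switchings. The sets $W_k$ increase with $k$ and are invariant under inversion.

\begin{defn}
The \emph{switching number} $\sigma_f(N)$ is the least $k$ such that for all $\alpha,\omega\in M^{(N)}$ there is $P\in W_k$ with $P(\alpha)=\omega$. If no such $k$ exists, $\sigma_f(N)=\infty$.
\end{defn}

Extending a theorem of Lobry \cite{Lob} for $N=1$, Agrachev and Sarychev proved that a generic tuple is bracket generating on $M^{(N)}$, hence exactly controllable there \cite[Theorem 1 of the arXiv version]{AS20}. The number of switchings obtained in this way depends on the two ensembles. Since $M^{(N)}$ is not compact for $N\ge2$, it is not even clear that $\sigma_f(N)$ is finite.

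We show that on every $M$ other than $S^2$, generically in $C^\ell$ with $2\le \ell<\infty$, the number $\sigma_f(N)$ is finite and grows linearly in $N$. This is Theorem~\ref{T1}, stated in Section~\ref{s-gen}. It rests on two criteria, given in Sections~\ref{s-hyp} and~\ref{s-free}, which combine rank conditions with dynamical properties of one field $f^u$. Section~\ref{s-disc} discusses the hypotheses. Sections~\ref{p2}--\ref{p1} contain the proofs.

Several works have continued \cite{AS20}. Agrachev and Letrouit \cite{AL} proved generic controllability of ensembles for equivariant systems. Particular systems that control all finite ensembles, or approximate diffeomorphisms, appear in \cite{CLT,AS22}, and Jiang and Chen \cite{JC} obtained such systems with two inputs on all compact homogeneous spaces. These results do not bound $\sigma_f(N)$. For Lie groups the analogous quantity is the order of generation studied by Lowenthal \cite{Low}.

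The closest quantitative results concern neural differential equations with ReLU activation. Ruiz-Balet and Zuazua \cite{RZ} steer $N$ points with $O(N)$ switchings, and \'Alvarez-L\'opez, Hadj Slimane and Zuazua \cite{AHZ} need $2\lceil N/p\rceil-1$ switchings for width $p$. Their fields vanish on adjustable half-spaces, so that some points can be frozen while others move. Generic fields offer no such possibility. We use the idea of freezing in Theorem~\ref{T3}, for a word created by a perturbation. The proof of Theorem~\ref{T2} uses instead the mechanism of the inclination lemma of hyperbolic dynamics \cite{PM}.

\section{Ensembles of points and ensembles of jets}

Let $J^r_N$ be the manifold of $N$-tuples of $r$-jets at the origin of local diffeomorphisms from $\R^n$ to $M$, with pairwise distinct targets. Thus $J^0_N=M^{(N)}$, and a point of $J^1_2$ is a pair of frames at two distinct points. Diffeomorphisms of $M$ act on $J^r_N$, and smooth vector fields lift to it compatibly with Lie brackets. A smooth tuple is \emph{bracket generating on $J^r_N$} if its lift is. Equivalently, its iterated brackets span all collections of $r$-jets of vector fields at any $N$ distinct points.

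In this section $Q=J^r_N$ and $m=\dim Q$.

\begin{defn}
A tuple $f$ of class $C^{r+1}$ is \emph{regular on $Q$} if for every $q\in Q$ the $C^1$ map
\[
(u^1,\dots,u^{m+1})\mapsto e^{f^{u^{m+1}}}\circ\dots\circ e^{f^{u^1}}(q)
\]
is a submersion at some point.
\end{defn}

By Krener's argument \cite{Kre,AgS}, smooth bracket generating tuples are regular. For a pair $(X,Y)$ we need a variant of it. Write $P_k(t)=\cdots\circ e^{t_2Y}\circ e^{t_1X}$ for the alternating word with $k$ factors.

\begin{lem}\label{alt}
If a smooth pair is bracket generating on $Q$, then for every $q\in Q$ the map $t\mapsto P_{m+1}(t)q$ is a submersion on an open dense subset of $\R^{m+1}$.
\end{lem}

\begin{proof}
On an open dense set the ranks $\rho_1\le\dots\le\rho_{m+1}$ of the maps $t\mapsto P_k(t)q$ are locally constant. Near a point of this set the $k$-th map has as its image a submanifold of dimension $\rho_k$, to which the field of the $k$-th factor is tangent. If $\rho_{k+1}=\rho_k$, the other field is tangent to it too. Then so are all the brackets, and $\rho_k=m$. Hence $\rho_{m+1}=m$.
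\end{proof}

\begin{lem}\label{loc}
Let $f$ be regular on $Q$ and let $q\in Q$.
\begin{enumerate}
\item[(i)] The set $W_{m+1}q$ has nonempty interior.
\item[(ii)] For $z$ near $q$ there are words $P_z\in W_{2m+2}$, whose controls depend continuously on $z$, such that $P_zq=z$ and $P_q=\Id$.
\item[(iii)] Words act transitively on each connected component of $Q$.
\end{enumerate}
\end{lem}

\begin{proof}
A submersion has local sections. This gives (i), and (ii) follows by composing with the inverse of the word at which the map is a submersion. By (ii) all orbits are open, which gives (iii).
\end{proof}

In particular, a tuple regular on $J^1_2$ can send any $(x_1,x_2)\in M^{(2)}$ to any $(y_1,y_2)\in M^{(2)}$. The differential at $x_1$ can be prescribed arbitrarily within one of the two components of the set of isomorphisms $T_{x_1}M\to T_{y_1}M$. Also, every orientation preserving automorphism of $T_xM$ is the differential of a word fixing $x$.

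\begin{lem}\label{mix}
Let $f$ be regular on $M^{(N)}$. Suppose that for all nonempty open $U,V\subset M^{(N)}$ there is $P\in W_k$ with $P(U)\cap V\ne\emptyset$. Then $\sigma_f(N)\le k+2(nN+1)$.
\end{lem}

\begin{proof}
Take for $U$ and $V$ the interiors of $W_{nN+1}\alpha$ and $W_{nN+1}\omega$.
\end{proof}

We will also use a standard consequence of Brouwer's theorem.

\medskip\noindent
\textbf{(B)} \emph{Let continuous maps $F_j$ of a closed ball converge uniformly to a map $F$ which is a local homeomorphism at an interior point $z$. If $y_j\to F(z)$, then $y_j$ is a value of $F_j$ for all large $j$.}

\section{Genericity of the linear bound}\label{s-gen}

Let $\mathfrak X^\ell$ be the space of $s$-tuples of $C^\ell$ vector fields on $M$, with the $C^\ell$ topology. It is a separable Baire space. We say that $f$ \emph{satisfies the linear bound} if there is $C$ such that $\sigma_f(N)\le CN$ for all $N\ge1$.

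\begin{main}[generic number of switchings]\label{T1}
Let $M$ be compact, connected, without boundary, of dimension $n\ge2$, and not diffeomorphic to $S^2$. Let $s\ge2$.
\begin{enumerate}
\item[(i)] For $2\le\ell<\infty$ there is a residual subset of $\mathfrak X^\ell$ each of whose elements $f$ satisfies, with a constant $C=C(f)$,
\[
\frac ns\,N\le\sigma_f(N)\le CN\qquad\text{for all }N\ge1 .
\]
\item[(ii)] Tuples satisfying these inequalities are dense in $\mathfrak X^\infty$. They form a residual subset of $\mathfrak X^\infty$ if $n=2$, or if $M$ carries no $s$ pointwise linearly independent vector fields, for instance if $\chi(M)\ne0$ or $s>n$.
\end{enumerate}
\end{main}

The lower bound holds for every $f$. Indeed, $W_k\alpha$ is the image of $\R^{sk}$ under a $C^1$ map, so it has measure zero in $M^{(N)}$ when $sk<nN$. The upper bound is proved in Section~\ref{p1}.

\section{Criterion for systems with a hyperbolic equilibrium or cycle}\label{s-hyp}

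Our first criterion involves no perturbation of the system. It applies, in particular, to analytic fields.

\begin{main}[hyperbolic criterion]\label{T2}
Let $f$ be of class $C^2$ and regular on $J^1_2$ and on every $M^{(N)}$. Suppose that some field $f^u$ has
\begin{enumerate}
\item[(a)] a hyperbolic equilibrium whose eigenvalues do not all have the same real part, or
\item[(b)] a hyperbolic attracting closed orbit.
\end{enumerate}
Then $f$ satisfies the linear bound.
\end{main}

\subsection{Absence of a uniform bound: basic example}

The following example shows that the restriction on the eigenvalues in (a), and the exclusion of $S^2$ in Theorem~\ref{T1}, cannot be removed.

\begin{prop}\label{sphere}
There is a nonempty $C^2$-open set of pairs of vector fields on $S^2$ for which $\sigma_f(N)=\infty$ for all $N\ge4$.
\end{prop}

\begin{proof}
On the Riemann sphere take
\[
f_1=c(1-z^2)\partial_z,\qquad f_2=ic(1+z^2)\partial_z,\qquad c=1+i .
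\]
If $w=u_1+iu_2$ has modulus one, then $f^u=c(w-\bar wz^2)\partial_z$. This field generates a loxodromic M\"obius flow, with a stable focus at $w$ and an unstable focus at $-w$. Hence for every $C^2$-close pair each $f^u$, $|u|=1$, has a stable and an unstable focus, and its trajectories spend a bounded time outside small discs around them.

Near a focus choose coordinates in which the linear part $A$ is conformal. Along a trajectory $x(t)$ the variational equation has the matrix $A+E(t)$, with $\|E(t)\|\le C|x(t)|$. The logarithm of the ratio of the singular values of its solution changes at a rate at most $2\|E(t)\|$. This rate has a bounded integral, since $x(t)$ decays exponentially in one direction of time. All the estimates are locally uniform in $u$. So there is $K$ such that every map $e^{f^u}$, $u\in\R^2$, is $K$-quasiconformal.

Words of length $k$ are therefore $K^k$-quasiconformal. The $K^k$-quasiconformal homeomorphisms of the sphere that fix $0,1,\infty$ form a compact family \cite[Ch.~II, \S5]{LV}. Hence no element of $W_k$ sends $(0,1,\infty,-1)$ to $(0,1,\infty,z)$ when $z\neq0$ is small enough. Finally, $\sigma_f(N)$ is nondecreasing in $N$.
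\end{proof}

By \cite{AS20}, generic smooth pairs in this open set are exactly controllable on every $M^{(N)}$.

\section{Criterion for systems without equilibria}\label{s-free}

If the fields $f_j$ are pointwise independent, condition (a) never holds. To secure (b) by a small perturbation would require a closing lemma in high regularity. We avoid this by using a much weaker dynamical property.

\begin{defn}
Let $\eps>0$. A vector field $X$ is \emph{$\eps$-unstable} if for every $\delta>0$ there are $x,y\in M$ and $t\in\R$ with $d(x,y)<\delta$ and $d(e^{tX}x,e^{tX}y)>\eps$.
\end{defn}

Following the two trajectories, we can arrange that $d(x,y)$ equals any prescribed number in $(0,\eps]$.

\begin{main}[criterion with a locally trivial word]\label{T3}
Let $f=(X,Y)$ be a smooth pair which is bracket generating on $M^{(4)}$, with $\sigma_f(3)<\infty$. Suppose that $X$ has no zeros and is $\eps$-unstable for some $\eps>0$. Suppose also that a word $H\neq\Id$ of length $h$ is the identity on a nonempty open set. Then
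\[
\sigma_f(N)\le\bigl(6\sigma_f(3)+2h+32n+12\bigr)N\qquad\text{for all }N\ge1 .
\]
\end{main}

The existence of $H$ is a very special property. The theorem yields a generic statement because its constant is explicit. We will find a dense set of such systems with a locally uniform constant, and then use the fact that each condition $P(U)\cap V\neq\emptyset$ in Lemma~\ref{mix} is open.

\section{Theorem \ref{T1} and the Rashevsky--Chow theorem: discussion of the formulations}\label{s-disc}

The Rashevsky--Chow theorem, in the form of Lemma~\ref{loc}, bounds the number of switchings on each compact subset of $M^{(N)}$. It gives no information about ensembles with nearly coinciding points, or about growth in $N$. Proposition~\ref{sphere} shows that bracket generation alone cannot give more.

Unlike \cite{AS20}, we assume $M$ compact, and this assumption cannot be dropped. On $\R^2$ consider $f_j=\partial_j+g_j$, $j=1,2$, with $|g_j|+|Dg_j|\le c(1+|x|^2)^{-1}$ and $c$ small. These pairs form a Whitney neighborhood. Along a trajectory of $f^u$, $|u|=1$, the function $\langle x,u\rangle$ grows at a rate at least $1/2$, so the integral of $|Df^u|$ is bounded. Thus all maps $e^{f^u}$ have a common Lipschitz constant, and $\sigma_f(2)=\infty$.

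As in \cite{AS20}, the general genericity statement uses a topology of finite order. The word $H$ that we construct by a $C^\ell$-small perturbation has a length that grows with $\ell$. For this reason we do not prove residuality in $\mathfrak X^\infty$ when $n\ge3$ and $M$ carries $s$ independent fields. We do not determine the best constant $C$, and we do not bound the size of the controls.

\section{Proof of Theorem \ref{T2}}\label{p2}

\subsection{Passages}

We first isolate the property of a saddle that we need. Let $D^a$ be the closed unit ball of $\R^a$.

\begin{defn}
A \emph{passage} consists of $C^1$ embeddings $\varphi:D^a\to M$ and $\psi:D^b\to M$ with $a,b\ge1$ and $a+b=n$, words $G_j$ of bounded length, and continuous maps $\Phi_j:D^a\times D^b\to M$ such that, uniformly,
\[
\Phi_j(\xi,\eta)\to\varphi(\xi),\qquad G_j\Phi_j(\xi,\eta)\to\psi(\eta).
\]
We call $\varphi(D^a)$ the \emph{entrance} and $\psi(D^b)$ the \emph{exit}.
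\end{defn}

The words $G_j^{-1}$ define a passage with entrance and exit exchanged.

\begin{lem}\label{collect}
If $f$ satisfies the regularity assumptions of Theorem~\ref{T2} and has a passage, there is $C$ with the following property. For any nonempty open sets $U_1,\dots,U_N\subset M$ there is a word $P$ of length at most $CN$ such that every $P(U_i)$ meets the entrance.
\end{lem}

\begin{proof}
Fix distinct interior points $p_0,p_1$ of the entrance. Given $y\in M$, choose an interior point $q\ne y$ of the exit. By regularity on $J^1_2$ there is a word $R$ with $R(q)=p_0$ and $R(y)=p_1$ such that $R\circ\psi$ is transversal to the entrance at $p_0$.

Apply Lemma~\ref{loc}(ii) on $M$ at $y$, and put $R^{z}=R\circ P_{z}^{-1}$ for $z$ near $y$. Then $R^z(z)=p_1$, and $R^z\circ\psi$ still crosses the entrance transversally at interior points of both discs. By compactness, finitely many such families cover $M$. Let $L$ bound their lengths and the lengths of the $G_j$.

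Suppose that $\varphi(\xi_i)\in P(U_i)$ for $i\le k$. For large $j$ the open set $P(U_i)$ contains $\Phi_j(\xi_i,D^b)$. So the maps
\[
\Psi_{ij}=G_j\Phi_j(\xi_i,\cdot),\qquad i\le k,
\]
take values in $G_jP(U_i)$, and they converge uniformly to $\psi$ as $j\to\infty$.

Choose any $y_j\in G_jP(U_{k+1})$ and pass to a subsequence with $y_j\to y$. Use a family whose domain contains $y$. Then $R^{y_j}\Psi_{ij}\to R^y\psi$ uniformly. Apply (B) to $R^{y_j}\Psi_{ij}(\eta)-\varphi(\xi)$, in a chart around the transversal crossing. It shows that for large $j$ the image of $R^{y_j}\Psi_{ij}$ meets the entrance, for each $i\le k$. Moreover $R^{y_j}(y_j)=p_1$.

Thus $R^{y_j}G_jP$ works for $U_1,\dots,U_{k+1}$, and the length has increased by at most $2L$. Starting from $k=0$ and $P=\Id$, we obtain the lemma.
\end{proof}

A passage implies the linear bound. Indeed, let $U_1\times\dots\times U_N$ and $V_1\times\dots\times V_N$ be nonempty open subsets of $M^{(N)}$. Lemma~\ref{collect}, applied to the passage and to its reverse, gives words $P,P'$ of length $O(N)$ with
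\[
\varphi(\xi_i)\in P(U_i),\qquad \psi(\eta_i)\in P'(V_i),\qquad i=1,\dots,N .
\]
For large $j$ we have $\Phi_j(\xi_i,\eta_i)\in P(U_i)$ and $G_j\Phi_j(\xi_i,\eta_i)\in P'(V_i)$ for all $i$. So $(P')^{-1}G_jP$ maps a point of each $U_i$ into $V_i$, and Lemma~\ref{mix} applies.

\subsection{Construction of a passage}

Put $X=f^u$. Changing the sign of $u$ if necessary, we have a saddle, a sink, or an attracting cycle. In the last two cases we use Hartman's theorem \cite{Har}: a $C^2$ vector field near a hyperbolic sink, and a $C^2$ diffeomorphism near a hyperbolic attracting fixed point, are $C^1$-conjugate to their linear parts.

\medskip\noindent\emph{Saddle.}
Let $\varphi,\psi$ parameterize small discs in the local stable and unstable manifolds. The Grobman--Hartman theorem \cite{PM} gives a local homeomorphism $\kappa$ conjugating the linearized flow $e^{tA}$ to $e^{tX}$. Take $G_j=e^{jX}$ and
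\[
\Phi_j(\xi,\eta)=\kappa\bigl(\kappa^{-1}\varphi(\xi)+e^{-jA}\kappa^{-1}\psi(\eta)\bigr).
\]
Then $G_j\Phi_j(\xi,\eta)=\kappa\bigl(e^{jA}\kappa^{-1}\varphi(\xi)+\kappa^{-1}\psi(\eta)\bigr)$, and both limits are as required.

\medskip\noindent\emph{Sink.}
Choose $C^1$ coordinates in which the flow is $e^{tA}$ on a forward invariant ball $\Omega$ around the origin. Then $e^{-tX}x=e^{-tA}x$ whenever $t\ge0$ and the right-hand side lies in $\Omega$. Choose $t_j,t_j'\to+\infty$ such that $\|e^{t_jA}\|\,\|e^{-t_j'A}\|=1$ and the limits
\[
S=\lim\frac{e^{t_jA}}{\|e^{t_jA}\|},\qquad S'=\lim\frac{e^{-t'_jA}}{\|e^{-t'_jA}\|}
\]
exist. Both are nonzero. If $\beta$ is the largest real part of an eigenvalue, then $\operatorname{tr}A<n\beta$ and $\|e^{tA}\|\ge e^{t\beta}$. Hence $\det S=0$.

Choose $B$ with $\det B>0$ and $\Lambda=S'BS\ne0$, and a word $R$ with $R(x)=Bx+o(|x|)$. The rank $b$ of $\Lambda$ lies between $1$ and $n-1$, and
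\begin{equation}\label{lim}
e^{-t_j'A}R(e^{t_jA}x)\to\Lambda x\quad\text{uniformly on }\Omega .
\end{equation}
Choose $\tau_k\to+\infty$ such that the subspaces $E_k=e^{-\tau_kA}\operatorname{Im}\Lambda$ converge to a subspace $E$ of dimension $b$. For $\eta\in E$ let $\eta_k$ be its orthogonal projection to $E_k$. Define $\zeta_k(\eta)\in(\ker\Lambda)^\perp$ by $\Lambda\zeta_k(\eta)=e^{\tau_kA}\eta_k$. On bounded sets, $\eta_k\to\eta$ and $\zeta_k(\eta)\to0$ uniformly.

Take small discs in $\ker\Lambda$ and in $E$ as entrance and exit, and put
\[
\Phi_k(\xi,\eta)=\xi+\zeta_k(\eta),\qquad G_k=e^{-(\tau_k+t_j')X}\circ R\circ e^{t_jX}.
\]
By \eqref{lim} we can choose $j=j(k)$ so large that $G_k\Phi_k(\xi,\eta)=\eta_k+o(1)$ uniformly. This is a passage.

\medskip\noindent\emph{Attracting cycle.}
Let $T$ be the period, $p$ a point of the cycle, and $g=e^{TX}$. The local strong stable manifold of $p$ for $g$ is a $C^2$ hypersurface transversal to $X$, which $g$ contracts into itself \cite{HPS}. Linearize $g$ on it, and use the flow of $X$ for the remaining coordinate. We get $C^1$ coordinates $(\theta,z)\in\R\times\R^{n-1}$ near $p$ in which $g(\theta,z)=(\theta,Az)$, with $A$ a contraction.

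Choose $m_k\to\infty$ such that $\delta_kA^{-m_k}\to S'$, where $\delta_k=\|A^{-m_k}\|^{-1}\to0$. Take $v$ with $S'v\ne0$, and a word $R$ which fixes $p$ and whose differential sends $(1,0)$ to $(0,v)$. For small $\xi\in\R^{n-1}$ and $\eta\in\R$ put
\[
\Phi_k(\xi,\eta)=(\delta_k\eta,\xi),\qquad G_k=g^{-m_k}\circ R\circ g^{j(k)},
\]
where $\|A^{j(k)}\|=o(\delta_k)$. Each power of $g$ is a word of length one. We have
\[
R\,g^{j(k)}\Phi_k(\xi,\eta)=(0,\delta_k\eta v)+o(\delta_k),
\]
so $\Phi_k(\xi,\eta)\to(0,\xi)$ and $G_k\Phi_k(\xi,\eta)\to(0,\eta S'v)$ uniformly. This is a passage with $b=1$. Theorem~\ref{T2} is proved. \qed

\section{Proof of Theorem \ref{T3}}\label{p3}

\subsection{Merging two points}

The absence of zeros allows us to bring two points together without causing any other collision.

\begin{lem}\label{merge}
Under the assumptions of Theorem~\ref{T3}, let $z_1\ne z_2$ belong to a finite set $E\subset M$. There are $\delta>0$ and words $G_j$ of length $4n+2+\sigma_f(2)$ such that $d(G_jz_1,G_jz_2)\to0$, while $d(G_jz,G_jz')\ge\delta$ for every other unordered pair of distinct points of $E$.
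\end{lem}

\begin{proof}
We first show that, with $C$ independent of $t\in\R$, $y\in M$ and $\delta>0$,
\begin{equation}\label{vol}
\vol\bigl(e^{tX}B(y,\delta)\bigr)\le C\delta .
\end{equation}
Since $X$ has no zeros, there are $c,\tau_0>0$ with $d(x,e^{\tau X}x)\ge c|\tau|$ for $|\tau|\le\tau_0$. So the sets $e^{\tau X}B(y,\delta)$, where $\tau$ runs over the multiples of $3\delta/c$ in $[0,\tau_0]$, are disjoint. Their images $e^{\tau X}\bigl(e^{tX}B(y,\delta)\bigr)$ under $e^{tX}$ are disjoint too. There are at least $c\tau_0/(3\delta)$ of them. Each has volume at least a fixed multiple of the left side of \eqref{vol}, because $\tau$ is bounded. This proves \eqref{vol}.

By instability, read in reverse time, there are $(p_j,q_j)\to(p,q)\in M^{(2)}$ and $t_j\in\R$ with $d(e^{t_jX}p_j,e^{t_jX}q_j)\to0$.

We may assume that $E$ has at least four points. By Lemma~\ref{alt} there is $\tau^0\in\R^{4n+1}$ at which all the maps
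\[
\tau\mapsto P_{4n+1}(\tau)(z_1,z_2,z,z'),\qquad z\neq z'\ \text{ in }E\setminus\{z_1,z_2\},
\]
are submersions. Compose with a fixed word of length $\sigma_f(2)$ to obtain a family $P(\tau)$ with $P(\tau^0)(z_1,z_2)=(p,q)$. Near $\tau^0$ take coordinates $(\tau',\tau'')$ with $\tau'=P(\tau)(z_1,z_2)$.

Set $\tau'=(p_j,q_j)$, and let $\tau''$ be uniformly distributed in a fixed small ball. For each pair $z,z'$ as above, the map $\tau''\mapsto P(\tau)(z,z')$ is a submersion, uniformly for $\tau'$ near $(p,q)$. So for large $j$ the laws of $P(\tau)(z,z')$ and of $P(\tau)z$ have densities bounded independently of $j$.

Put $G=e^{t_jX}P(\tau)$. By \eqref{vol} and Fubini's theorem, each of the events
\[
d(Gz,Gz')<\delta,\qquad d(Gz,Gz_1)<\delta,\qquad d(Gz,Gz_2)<\delta
\]
has probability at most $C'\delta$, with $C'$ independent of $j$. There are finitely many of these events. For a small fixed $\delta$ we can therefore choose, for each large $j$, a value of $\tau''$ which avoids them all.
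\end{proof}

\subsection{Induction on the number of points}

Let $C=6\sigma_f(3)+2h+32n+12$. Let $\mathcal D_m$ be the manifold of data $(p,x,y)\in M\times M^m\times M^m$ such that $(p,x)$ and $(p,y)$ both belong to $M^{(m+1)}$. We prove the following statement.

\medskip\noindent
$(\mathrm I_m)$ \emph{For every compact $\mathcal K\subset\mathcal D_m$ there is $\rho>0$ such that, for all $(p,x,y)\in\mathcal K$, some word of length at most $Cm$ sends $x$ to $y$ and is the identity on $B(p,\rho)$.}

\medskip
The theorem follows from $(\mathrm I_N)$ by taking $p$ outside the two ensembles. The statement $(\mathrm I_0)$ is trivial. Assume $(\mathrm I_{m-1})$. By compactness it suffices to prove $(\mathrm I_m)$ in a neighborhood of a given datum, which we call central.

\medskip\noindent\emph{Step 1: moving $x_1$ to $y_1$.}
Let $H$ be the identity near $o$, and let $H(e)\ne e$. The points $o,e,H(e)$ are distinct. If $x_1\neq y_1$, Lemma~\ref{loc}(ii) gives words $R$ of length $\sigma_f(3)+6n+2$, depending continuously on the data near the central one, with
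\[
R(p,x_1,y_1)=(o,e,H(e)).
\]
Then $R^{-1}HR$ sends $x_1$ to $y_1$. It is the identity on a ball around $p$ whose radius is locally uniform.

In general we use this construction twice, passing through a fixed point different from the central $p,x_1,y_1$. We get words $A$ of length $4\sigma_f(3)+2h+24n+8$, depending continuously on the data, such that $Ax_1=y_1$ and $A=\Id$ on $B(p,\rho_0)$, with $\rho_0>0$ fixed.

\medskip\noindent\emph{Step 2: freezing $y_1$ together with $p$.}
For the central datum apply Lemma~\ref{merge} to the set of all the points $p,Ax_i,y_i$, with $(z_1,z_2)=(p,y_1)$. The reduced data
\[
\bigl(G_jp,\ (G_jAx_i)_{i\ge2},\ (G_jy_i)_{i\ge2}\bigr)
\]
stay in a compact subset of $\mathcal D_{m-1}$. Let $\mathcal K'$ be a compact neighborhood of this subset, and let $\rho'$ be the radius given for $\mathcal K'$ by $(\mathrm I_{m-1})$. Only now fix $j$ with $d(G_jp,G_jy_1)<\rho'$, and put $G=G_j$.

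For all data close enough to the central one, the reduced data formed with this same $G$ lie in $\mathcal K'$, and $Gy_1\in B(Gp,\rho')$. Also $G(B(p,\rho))\subset B(Gp,\rho')$ for a fixed $\rho\in(0,\rho_0]$. Let $R'$ be the word given by $(\mathrm I_{m-1})$ for the reduced data. Then $G^{-1}R'GA$ sends $x$ to $y$ and is the identity on $B(p,\rho)$. As $\sigma_f(2)\le\sigma_f(3)$, its length is at most
\[
C(m-1)+2\bigl(4n+2+\sigma_f(3)\bigr)+4\sigma_f(3)+2h+24n+8=Cm .
\]
Theorem~\ref{T3} is proved. \qed

\section{Proof of Theorem \ref{T1}}\label{p1}

\subsection{Generic brackets}

The first lemma adapts the transversality argument of \cite{AS20} to jets.

\begin{lem}\label{jets}
There are numbers $K(n,r,N)$ and a residual set of smooth pairs $(X,Y)$ such that, for all $r$ and $N$, the brackets of length at most $K(n,r,N)$ span all collections of $r$-jets at any $N$ distinct points.
\end{lem}

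We call these pairs \emph{jet generating}.

\begin{proof}
Fix $r$ and $N$. Let $m$ be the dimension of the space of collections of $r$-jets at $N$ points, and put $I=m+nN$. For a pair $(Z,Y)$ and an ensemble on which $Z$ does not vanish, form the $m\times I$ matrix whose columns are the $r$-jets of
\[
\operatorname{ad}_Z^{(r+1)i}Y,\qquad 0\le i<I .
\]
It is a smooth function of the multijet of $(Z,Y)$ of order $(r+1)I$. In coordinates that rectify $Z$ near each point, its entries are the components of $\partial^\beta\partial_1^{(r+1)i}Y$, $|\beta|\le r$. These are distinct coordinates of the multijet of $Y$, so the function is a submersion.

Matrices of rank less than $m$ form a finite union of submanifolds of codimension at least $I-m+1>nN$. By the multijet transversality theorem \cite{GG}, for a residual set of pairs the rank is $m$ at every ensemble on which $Z$ does not vanish.

For a residual set of pairs $(X,Y)$, the two fields have no common zero and all the pairs $(X+cY,Y)$, $c=0,\dots,N$, have the property just obtained. At each point, $X+cY$ vanishes for at most one $c$. So some $c$ suits any given ensemble, and we can take $K=(r+1)I$. Intersecting over $r$ and $N$ finishes the proof.
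\end{proof}

\begin{lem}\label{open}
Put $r_0=K(n,3,4)+2$. Every smooth pair sufficiently $C^{r_0}$-close to a jet generating pair is bracket generating on $M^{(4)}$.
\end{lem}

\begin{proof}
Embed $M$ in a Euclidean space. Kergin interpolation \cite{Ker} assigns to a $C^3$ function on a ball and to any four points a polynomial of degree at most three with the same values at these points. Its coefficients are bounded by a constant times the $C^3$ norm, uniformly in the points. Extend vector fields from $M$, interpolate, and project back to $TM$. We get a finite-dimensional space $\mathcal V$ of vector fields such that any field $Z$ agrees at any four given points with an element of $\mathcal V$ of norm at most $C\|Z\|_{C^3}$.

Suppose that pairs $f^j$ converge in $C^{r_0}$ to a jet generating pair $f$ and are not bracket generating on $M^{(4)}$. There are nonzero linear functionals $\nu_j$ of the values of a field at four points, which annihilate the Lie algebra of $f^j$. Normalize them so that $\|\nu_j|_{\mathcal V}\|=1$. Then $|\nu_j(Z)|\le C\|Z\|_{C^3}$.

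A subsequence converges weakly-$*$ to a functional $\nu$, which is nonzero on $\mathcal V$. It has order at most three and is supported in at most four points, so it is a functional of the $3$-jets at these points. Brackets of length at most $K(n,3,4)$ converge in $C^3$, so $\nu$ annihilates those of $f$. This contradicts Lemma~\ref{jets}.
\end{proof}

\subsection{Finding an unstable field}

The next lemma replaces a closing lemma. It uses the fact that the circle of fields $f^u$, $|u|=1$, joins each field to its opposite. Its last step is an argument with Schwartzman's asymptotic cycles \cite{Sch}.

\begin{lem}\label{loop}
Let $f$ be a smooth pair, and let $\tau_0,\eps>0$ satisfy
\begin{equation}\label{disp}
d(x,e^{\tau_0f^u}x)>2\eps\qquad\text{for all }x\in M,\ |u|=1 .
\end{equation}
Then for some unit vector $u$ the field $f^u$ is a $C^\infty$-limit of $\eps$-unstable smooth fields.
\end{lem}

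\begin{proof}
Suppose not. Fix a unit vector $u$, and write $Z=f^u$ and $g_t=e^{tZ}$.

\medskip\noindent\emph{Step 1: integrals along orbits.}
Let $\phi$ be a smooth function. For small $c\neq0$ the field $Z'=Z/(1+c\phi)$ satisfies the inequality in \eqref{disp}, and neither $Z$ nor $Z'$ is $\eps$-unstable. So there is $\delta>0$ such that points at distance less than $\delta$ stay within distance $\eps$ under both flows, for all times. The flow $g'_t$ of $Z'$ satisfies
\[
g'_{T_x(t)}x=g_tx,\qquad T_x(t)=t+c\int_0^t\phi(g_\tau x)\,d\tau .
\]
If $d(x,y)<\delta$, then
\[
d\bigl(g'_{T_x(t)}y,\,g'_{T_y(t)}y\bigr)\le d\bigl(g'_{T_x(t)}y,\,g'_{T_x(t)}x\bigr)+d(g_tx,g_ty)\le2\eps .
\]
Hence $|T_x(t)-T_y(t)|$ never equals $\tau_0$, and by continuity it stays below $\tau_0$. Chains of $\delta$-close points show that $T_x(t)-T_y(t)$ is bounded over all $x,y,t$. Integrating in $y$ against any invariant probability measure $\mu$, we get
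\begin{equation}\label{birk}
\sup_{x,t}\left|\int_0^t\phi(g_\tau x)\,d\tau-t\int\phi\,d\mu\right|<\infty .
\end{equation}
In particular the invariant probability measure is unique. Denote it by $\mu_u$. Uniqueness implies that $\mu_u$ is weakly continuous in $u$ and that $\mu_{-u}=\mu_u$.

\medskip\noindent\emph{Step 2: minimality.}
Apply \eqref{birk} to $\phi=\operatorname{div}Z$. The total volume of $M$ is constant, so $\int\phi\,d\mu_u=0$. Hence the Jacobians of all the maps $g_t$ are bounded above and away from zero. Averaging the measures $(g_t)_*\vol$ in time shows that $\mu_u$ has full support. A uniquely ergodic flow whose invariant measure has full support is minimal.

\medskip\noindent\emph{Step 3: a map to the circle.}
A minimal flow on a compact metric space with no nonconstant continuous eigenfunction is topologically weakly mixing, that is, transitive on the square of the space \cite{KR}. Such a flow on $M$ would be $\eps$-unstable, since $\eps<\operatorname{diam}M$. So there is a nonconstant continuous map $\vartheta_0:M\to\R/\Z$ with $\vartheta_0(g_tx)=\vartheta_0(x)+\lambda t$. Minimality gives $\lambda\ne0$. Thus $\vartheta_0$ has no continuous real lift, for such a lift would be unbounded. Fix a smooth map $\vartheta$ homotopic to $\vartheta_0$.

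\medskip\noindent\emph{Step 4: varying $u$.}
The function $u\mapsto\int d\vartheta(f^u)\,d\mu_u$ is continuous and odd on the unit circle, so it vanishes at some $u$. For this $u$, by \eqref{birk}, the function $d\vartheta(f^u)$ has bounded integrals along orbits. By the Gottschalk--Hedlund theorem \cite{GH}, for a minimal flow these integrals are the increments of a continuous function $w:M\to\R$. Then $\vartheta-w$ modulo $1$ is invariant, hence constant. So $\vartheta$ has a continuous real lift, a contradiction.
\end{proof}

\subsection{A locally uniform bound for three points}

\begin{lem}\label{three}
Let a smooth pair $(X_0,Y_0)$ be bracket generating on $J^1_2$ and on $M^{(3)}$, let $X_0$ have no zeros, and let $\eps>0$. There are a number $K$ and a $C^1$-neighborhood of $(X_0,Y_0)$ such that $\sigma_{(X,Y)}(3)\le K$ for every smooth pair in this neighborhood with $X$ $\eps$-unstable.
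\end{lem}

\begin{proof}
Fix $\beta\in M^{(3)}$. If the lemma fails, there are pairs $f^j=(X_j,Y_j)\to(X_0,Y_0)$ with $X_j$ $\eps$-unstable, and $\alpha^j\in M^{(3)}$, such that the least length of an $f^j$-word sending $\alpha^j$ to $\beta$ tends to infinity. This property survives passing to a subsequence and applying $f^j$-words of bounded length. Using these operations, arrange that $\alpha^j\to\alpha\in M^3$, with the number $m$ of distinct components of $\alpha$ as large as possible.

Suppose $m=3$. By Lemma~\ref{loc} there is a continuous family of words $P_\zeta$ of $(X_0,Y_0)$, for $\zeta$ in a closed ball around $\beta$, with $P_\zeta\alpha=\zeta$. Let $P^j_\zeta$ be the $f^j$-words with the same controls. The maps $\zeta\mapsto P^j_\zeta\alpha^j$ converge uniformly to the identity. By (B) they take the value $\beta$ for large $j$, a contradiction.

Suppose $m<3$, and label the points so that $\alpha_1=\alpha_2$. If $m=2$, put $z^j=\alpha_3^j$ and $z=\alpha_3$. If $m=1$, let $z^j=z$ be any point other than $\alpha_1$. Put $\delta_j=d(\alpha^j_1,\alpha^j_2)\to0$, and choose $x_j,y_j,t_j$ with
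\[
d(x_j,y_j)=\delta_j,\qquad d(e^{t_jX_j}x_j,e^{t_jX_j}y_j)>\eps .
\]
Along a subsequence $x_j\to x$ and, in local coordinates,
\[
(\alpha^j_2-\alpha^j_1)/\delta_j\to v\ne0,\qquad (y_j-x_j)/\delta_j\to v'\ne0 .
\]
Fix $\tau>0$ such that $0<d(w,e^{\tau X_0}w)<\eps/2$ for all $w\in M$.

By Lemma~\ref{loc} on $J^1_2$, and since $n\ge2$, there is a continuous family of words $P_\zeta$ of $(X_0,Y_0)$ with
\[
\bigl(P_\zeta\alpha_1,\ DP_\zeta(\alpha_1)v,\ P_\zeta z\bigr)=\zeta
\]
for $\zeta$ in a closed ball around $(x,v',e^{\tau X_0}x)$. The corresponding words $P^j_\zeta$ converge to $P_\zeta$ in $C^1$, uniformly in $\zeta$. So the maps
\[
\zeta\mapsto\bigl(P^j_\zeta\alpha^j_1,\ (P^j_\zeta\alpha^j_2-P^j_\zeta\alpha^j_1)/\delta_j,\ P^j_\zeta z^j\bigr)
\]
converge uniformly to the identity. By (B), for large $j$ some $P^j_\zeta$ sends $(\alpha_1^j,\alpha_2^j,z^j)$ to $(x_j,y_j,e^{\tau X_j}x_j)$.

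Now apply $e^{t_jX_j}$, and write $w_j=e^{t_jX_j}x_j$. The three points go to $w_j$, to a point at distance more than $\eps$ from $w_j$, and to $e^{\tau X_j}w_j$. Their mutual distances are bounded away from zero. Along a subsequence the images of $\alpha^j$ thus have a limit with more than $m$ distinct components, contrary to the choice of $m$.
\end{proof}

\subsection{Creating a locally trivial word}

\begin{lem}\label{triv}
Let $r\ge1$. Let a smooth pair $(X,Y)$ be pointwise independent and bracket generating on $J^{r+1}_2$, and put $h(n,r)=2\dim J^{r+1}_2+3$. For every smooth $X'$ sufficiently $C^\infty$-close to $X$, there are smooth fields $Y'$, arbitrarily $C^r$-close to $Y$, such that $(X',Y')$ has a word different from $\Id$, of length $h(n,r)$, which is the identity on a nonempty open set.
\end{lem}

\begin{proof}
Let $m=\dim J_2^{r+1}$, and fix $q=(q_1,q_2)\in J^{r+1}_2$ with targets $p$ and $e$. Write $P=P_{m+1}$. By Lemma~\ref{alt} choose $t^0$ at which $t\mapsto P(t)q$ is a submersion. The fields do not vanish at $p$, so each condition $P_i(t)p\neq p$ is open and dense. We may thus assume that $P_i(t^0)p\ne p$ for $1\le i\le m+1$. These properties persist when $X$ is replaced by a close field $X'$, which we do from now on.

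Take a small $\delta>0$ and a jet $q_2'$ close to $q_2$, with target different from $e$. By the implicit function theorem there is $t$ near $t^0$ such that the word
\[
H=P(t^0)^{-1}\circ P(t)\circ e^{\delta Y}
\]
sends $q$ to $(q_1,q_2')$. So $H(e)\ne e$, and $H$ has the $(r+1)$-jet of the identity at $p$.

Consider the trajectory of $p$ under the successive factors of $H$. Its first arc, along $Y$, ends at $p_\delta=e^{\delta Y}p\neq p$, and its second arc is along $X'$. The endpoints of all the later arcs are equal to $p$ or close to one of the points $P_i(t^0)p$. Hence $p_\delta$ occurs exactly once as an endpoint of a $Y$-arc.

The map $\kappa_0=e^{\delta Y}H^{-1}e^{-\delta Y}$ has the $(r+1)$-jet of the identity at $p_\delta$. Cutting off $\kappa_0-\Id$ in a chart gives, for small $\rho$, a diffeomorphism $\kappa$ which equals $\kappa_0$ near $p_\delta$ and the identity outside $B(p_\delta,\rho)$, with $\|\kappa-\Id\|_{C^{r+1}}=O(\rho)$. Put $Y'=\kappa_*Y$. Then $Y'\to Y$ in $C^r$ as $\rho\to0$, and $e^{\tau Y'}=\kappa e^{\tau Y}\kappa^{-1}$.

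Let $H'$ be the word of $(X',Y')$ with the same controls as $H$. For small $\rho$ and initial points near $p$, every factor $\kappa^{\pm1}$ in $H'$ acts trivially, except the one at the end of the first arc. Therefore near $p$
\[
H'=H\,e^{-\delta Y}\kappa_0\,e^{\delta Y}=\Id .
\]
Finally $H'(e)\ne e$ for small $\rho$, by continuity.
\end{proof}

\subsection{Completion of the proof}

Let $2\le\ell\le\infty$. Call a tuple \emph{admissible} if it is smooth and $(f_1,f_2)$ is jet generating. Admissible tuples are dense in $\mathfrak X^\ell$.

Let $\mathcal R\subset\mathfrak X^\ell$ consist of the tuples that are regular on $J^1_2$ and on all $M^{(N)}$. Regularity at all points of a compact set is a $C^2$-open condition, and admissible tuples belong to $\mathcal R$. So $\mathcal R$ is residual. Let $\mathcal O$ be the open set of tuples satisfying (a) or (b) of Theorem~\ref{T2}. The linear bound holds on $\mathcal O\cap\mathcal R$.

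\medskip\noindent\emph{Surfaces.}
Let $n=2$ and $M\ne S^2$. We claim that $\mathcal O$ is dense. If $\chi(M)<0$, a field with hyperbolic zeros has a saddle by the Poincar\'e--Hopf theorem. Otherwise $M$ is the torus, the Klein bottle or the projective plane, where Morse--Smale fields are dense \cite[Ch.~4]{PM}. Such a field has a saddle or a hyperbolic closed orbit. If not, it would have a sink and a source and only zeros of index one, which forces $\chi(M)\ge2$. On a surface, a hyperbolic closed orbit of $f_1$ is attracting for $f_1$ or for $-f_1$. This proves the claim, and the theorem for $n=2$.

\medskip\noindent\emph{Dependent fields.}
Let $n\ge3$. Hyperbolic $n\times n$ matrices whose eigenvalues do not all have the same real part are dense. So if $f^u(x)=0$ for some $u\ne0$ and $x\in M$, an arbitrarily small change of the linear part at $x$ puts $f$ in $\mathcal O$. Thus $\mathcal O\cup\mathcal I$ is dense, where $\mathcal I$ is the open set of pointwise independent tuples. If $\mathcal I$ is empty, the theorem follows for every $\ell$, including $\ell=\infty$.

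\medskip\noindent\emph{Independent fields.}
Fix an admissible $f^*\in\mathcal I$. We use only the first two fields. For a unit vector $u\in\R^2$ call $(f^u,f^{u^\perp})$ a \emph{rotation} of $(f_1,f_2)$, where $u^\perp=(-u_2,u_1)$. Rotations have the same words and the same Lie algebra as $(f_1,f_2)$.

Choose $\tau_0,\eps$ for which $(f_1^*,f_2^*)$ satisfies \eqref{disp}. Apply Lemma~\ref{three} to all its rotations and use the compactness of the circle. We obtain a number $K$ and a $C^1$-open neighborhood $\mathcal U\subset\mathcal I$ of $f^*$ with two properties:
\begin{itemize}
\item inequality \eqref{disp} holds for the first two fields of every $f\in\mathcal U$;
\item if $f\in\mathcal U$ is smooth and some rotation of $(f_1,f_2)$ has an $\eps$-unstable first field, then $\sigma_{(f_1,f_2)}(3)\le K$.
\end{itemize}

Let $f\in\mathcal U$ be admissible, and let $r\ge r_0$ be finite. By Lemma~\ref{loop} there is a rotation $(X,Y)$ of $(f_1,f_2)$ such that $X$ is a $C^\infty$-limit of $\eps$-unstable fields. Take such a field $X'$ close to $X$, and then $Y'$ from Lemma~\ref{triv}. Rotating back and keeping $f_3,\dots,f_s$, we get a smooth tuple $f'\in\mathcal U$ arbitrarily $C^r$-close to $f$. By Lemma~\ref{open} the pair $(X',Y')$ is bracket generating on $M^{(4)}$. So it satisfies all the assumptions of Theorem~\ref{T3}, and
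\begin{equation}\label{unif}
\sigma_{f'}(N)\le C_rN\quad\text{for all }N,\qquad C_r=6K+2h(n,r)+32n+12 .
\end{equation}
Since $r$ is arbitrary and admissible tuples are dense, this proves the density statement in (ii).

Now let $\ell<\infty$ and $r=\max(\ell,r_0)$. The constant $C_r$ is the same for all admissible $f\in\mathcal U$, so tuples satisfying \eqref{unif} are $C^\ell$-dense in $\mathcal U$. For each $N$ and each pair of nonempty sets $U,V$ from a countable base of $M^{(N)}$, consider
\[
\mathcal G(N,U,V)=\{f\in\mathcal U:\ P(U)\cap V\ne\emptyset\text{ for some word $P$ of length }C_rN\}.
\]
This set is open, and it is dense in $\mathcal U$ by \eqref{unif}. On the intersection of $\mathcal R$ with all these sets, Lemma~\ref{mix} gives
\[
\sigma_f(N)\le(C_r+2n+2)N\qquad\text{for all }N\ge1 .
\]
Thus the linear bound holds on a residual subset of $\mathcal U$. The set $\mathcal O$ and countably many such neighborhoods $\mathcal U$ have a dense union in $\mathfrak X^\ell$. Hence the linear bound holds on a residual subset of $\mathfrak X^\ell$, and Theorem~\ref{T1} is proved. \qed

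\begin{thebibliography}{99}

\bibitem{AL} A. Agrachev, C. Letrouit, Generic controllability of equivariant systems and applications to particle systems and neural networks, Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire 43 (2026), 639--668.

\bibitem{AgS} A. Agrachev, Yu. Sachkov, Control Theory from the Geometric Viewpoint, Springer, 2004.

\bibitem{AS20} A. Agrachev, A. Sarychev, Control in the spaces of ensembles of points, SIAM J. Control Optim. 58 (2020); arXiv:1907.00905.

\bibitem{AS22} A. Agrachev, A. Sarychev, Control on the manifolds of mappings with a view to the deep learning, J. Dyn. Control Syst. 28 (2022); arXiv:2008.12702.

\bibitem{AHZ} A. \'Alvarez-L\'opez, A. Hadj Slimane, E. Zuazua, Interplay between depth and width for interpolation in neural ODEs, arXiv:2401.09902.

\bibitem{CLT} C. Cuchiero, M. Larsson, J. Teichmann, Deep neural networks, generic universal interpolation, and controlled ODEs, SIAM J. Math. Data Sci. 2 (2020), 901--919.

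\bibitem{GG} M. Golubitsky, V. Guillemin, Stable Mappings and Their Singularities, Springer, 1973.

\bibitem{GH} W. H. Gottschalk, G. A. Hedlund, Topological Dynamics, AMS Colloquium Publications 36, 1955.

\bibitem{Har} P. Hartman, On local homeomorphisms of Euclidean spaces, Bol. Soc. Mat. Mexicana 5 (1960), 220--241.

\bibitem{HPS} M. Hirsch, C. Pugh, M. Shub, Invariant Manifolds, Lecture Notes in Math. 583, Springer, 1977.

\bibitem{JC} Y. Jiang, X. Chen, Algebraic vector fields on compact homogeneous spaces are 2-generated, arXiv:2611.22265.

\bibitem{Ker} P. Kergin, A natural interpolation of $C^K$ functions, J. Approx. Theory 29 (1980), 278--293.

\bibitem{KR} H. B. Keynes, J. B. Robertson, Eigenvalue theorems in topological transformation groups, Trans. Amer. Math. Soc. 139 (1969), 359--369.

\bibitem{Kre} A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, SIAM J. Control 12 (1974), 43--52.

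\bibitem{LV} O. Lehto, K. I. Virtanen, Quasiconformal Mappings in the Plane, Springer, 1973.

\bibitem{Lob} C. Lobry, Une propri\'et\'e g\'en\'erique des couples de champs de vecteurs, Czechoslovak Math. J. 22 (1972), 230--237.

\bibitem{Low} F. Lowenthal, Uniform finite generation of the affine group, Pacific J. Math. 40 (1972), no.~2.

\bibitem{PM} J. Palis, W. de Melo, Geometric Theory of Dynamical Systems, Springer, 1982.

\bibitem{RZ} D. Ruiz-Balet, E. Zuazua, Neural ODE control for classification, approximation, and transport, SIAM Rev. 65 (2023), 735--773.

\bibitem{Sch} S. Schwartzman, Asymptotic cycles, Ann. of Math. 66 (1957), 270--284.

\end{thebibliography}

\end{document}
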